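\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TopK}{TopK}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Layer-wise Gradient Sparsification with Tight Dimension-Free Convergence Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
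\maketitle

\begin{abstract}
To lower the communication cost of distributed training, LAGS-SGD (Shi et al., 2019) lets each worker send the $k^{(l)}$ largest error-compensated gradient entries of each layer $l$. The original guarantee and its later refinements all deteriorate with the compression ratios $d^{(l)}/k^{(l)}$, so they become vacuous when the layers grow and the messages do not. In this paper, we prove a bound for the unmodified algorithm on smooth non-convex problems in which the layer sizes do not appear. It needs no assumption on the aggregated sparsified vectors. If the expected gradients along the run are bounded in $\ell_q$ with $1\le q<2$, the mean squared gradient norm decays as $T^{1/2-1/q}$ in every dimension, even when the noise is dense. We show that this rate is exact, and that no dimension-free rate exists for $q=2$. We also prove a bound with linear speedup in the number of workers. It replaces the largest compression ratio in the best known complexity by an effective ratio, which is never larger and can stay constant as the model grows. Every term of this bound is matched by a lower bound that holds for all non-increasing step sizes.
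\end{abstract}

\section{INTRODUCTION}
In data-parallel training, $P$ workers exchange gradients in every iteration, and for large models this exchange can cost more than the computation. Top-$k$ sparsification with error compensation sends a few large entries and keeps the others in a local residual. Shi et al.\ \cite{lags} apply it to each layer separately, so that communication can overlap with backpropagation. They call the method LAGS-SGD.

Let $c_{max}$ be the largest ratio between the size of a layer and the number of entries sent from it. The main theorem of \cite{lags} gives a rate of $O(1/\sqrt T+c_{max}^3/T)$ after $T$ iterations. It assumes bounded second moments, and that the sum of the local Top-$k$ vectors is at least as accurate as random sparsification of the sum. The best general bound we know for this algorithm is due to Stich \cite{stich20}. For a $C$-smooth objective with initial gap $\Delta$, noise variance $\sigma^2$ and gradient heterogeneity $\zeta^2$, a mean squared gradient norm of $\eps^2$ is reached after
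\begin{equation}\label{eq:known}
O\left(C\Delta\left[\frac{\sigma^2}{P\eps^4}+\frac{\sqrt{c_{max}}\,\sigma+c_{max}\,\zeta}{\eps^3}+\frac{c_{max}}{\eps^2}\right]\right)
\end{equation}
iterations. These analyses use only that Top-$k$ removes a $1/c_{max}$ fraction of the squared norm. Random selection does the same in expectation, and it needs about $c_{max}$ iterations to touch a given coordinate once. Hence no argument based on that property alone can remove $c_{max}$.

We use a different property: every entry left in the residual is at most as large as every entry sent from its layer. This bounds the residual in $\ell_\infty$. Its Euclidean norm can still be large, and the main work is to show that this is harmless under ordinary Euclidean smoothness. Our contributions are as follows.
\begin{itemize}
\item We prove a convergence inequality for LAGS-SGD that contains no compression ratio and needs only smoothness and unbiased gradients (Theorem \ref{th:main}). If the expected gradients of layer $l$ have $\ell_q$-norm at most $B_l$ along the run, the cost of sparsification is $O\big(\sqrt{C\Delta\sum_l B_l^2(k^{(l)}T)^{1-2/q}}\,\big)$ (Corollary \ref{cor:q}).
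\item We improve (\ref{eq:known}) to
\begin{equation}\label{eq:new}
O\left(C\Delta\left[\frac{\sigma^2}{P\eps^4}+\frac{\sqrt{\kappa}\,(\sigma+Z)}{\eps^3}+\frac{\kappa}{\eps^2}\right]\right),
\end{equation}
where always $\kappa\le c_{max}$ and $Z\le\sqrt{2c_{max}}\,\zeta$ (Theorem \ref{th:speedup} and Corollary \ref{cor:speedup}). The effective ratio $\kappa$ depends on the true gradient and not on the noise. When the workers share one data distribution and $P\kappa\ll c_{max}$, the compression overhead in (\ref{eq:new}) is below the lower bound for general contractive compressors \cite{huang}.
\item We prove that both rates are exact for LAGS-SGD over all non-increasing step sizes (Theorems \ref{th:lowq} and \ref{th:low}). The first also determines how to divide a communication budget among the layers.
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} fixes the setting. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:budget} treats the choice of budgets, and Section \ref{sec:conclusion} concludes.

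\section{RELATED WORK}\label{sec:related}
Existing guarantees either treat the sparsifier as a generic contraction or use some structure of the vectors it receives.

For generic contractions, error compensation was analyzed in \cite{scj,alistarh,karimireddy,sk,stich20}. We borrow from these papers the device of an auxiliary uncompressed sequence. Modified methods such as EF21 \cite{ef21}, its momentum version \cite{momentum} and EControl \cite{econtrol} remove the dependence on $\zeta$ but keep the term $c_{max}C\Delta/\eps^2$. Huang et al.\ \cite{huang} showed that zero-respecting methods need this term for a worst-case contraction, and nearly attained their lower bound. Berg Thomsen et al.\ \cite{tight} gave tight analyses for strongly convex problems. For layer-wise compression, Duric et al.\ \cite{duric} recently reduced the cube in \cite{lags} to a weighted sum of the squared layer ratios, under assumptions on the aggregated compressed vectors.

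For structured vectors, the bounds in \cite{karimireddy,understanding,tang} improve when the \emph{error-compensated} gradient has a favorable shape. That vector contains the noise and the residual, and its shape is assumed or measured. The unbiased sparsifier of Wangni et al.\ \cite{wangni} benefits from approximate sparsity of the \emph{stochastic} gradient. Richt\'arik et al.\ \cite{rare} showed that EF21 with Top-$k$ and exact gradients benefits when each feature occurs at few workers. Sahu et al.\ \cite{sahu} bound every residual entry by replacing Top-$k$ with a fixed threshold, and pay a factor $d$ when passing to the Euclidean norm. Moayedikia \cite{buffer} gave dimension-free bounds on a decaying buffer in a compressed-momentum method.

The works \cite{rare,sahu} are closest to ours in aim and in technique, respectively. We keep the algorithm of \cite{lags} unchanged, and we impose no structure on the residuals, the noise or the Hessian. Our lower bounds adapt an idea of Drori and Shamir \cite{drori} for plain SGD, which is to build a function whose gradient is the same at all iterates.

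\section{PRELIMINARIES}\label{sec:prelim}
The workers minimize $f=\frac1P\sum_{p=1}^Pf_p$ over $\R^d$. They may share one data distribution, in which case $f_p=f$. As in \cite{lags}, a vector is a concatenation $\vx=\sqcup_{l=1}^L\vx^{(l)}$ of layers $\vx^{(l)}\in\R^{d^{(l)}}$. Layer $l$ has an integer budget $1\le k^{(l)}\le d^{(l)}$ and a compression ratio $c^{(l)}=d^{(l)}/k^{(l)}$, and $c_{max}=\max_lc^{(l)}$.

\textbf{Top-$k$ sparsification}. The operator $\TopK(\vx,k)$ keeps $k$ entries of largest magnitude and sets the others to zero. Ties go to the smaller index.

\textbf{The aggregation assumption}. Assumption 1 of \cite{lags} amounts to
\[
\Big\|\sum_p\vx^p-\sum_p\TopK(\vx^p,k)\Big\|^2\le\Big(1-\frac kd\Big)\Big\|\sum_p\vx^p\Big\|^2 .
\]
It was observed there in experiments, but it does not hold for all vectors. For $k=1$, $\vx^1=(2,1)$ and $\vx^2=(-2,1)$, the left side is $4$ and the right side is $2$. We do not use it.

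\section{DIMENSION-FREE ANALYSIS OF LAYER-WISE SPARSIFICATION}\label{sec:upper}
\subsection{Algorithm}
LAGS-SGD starts from a model $\vv_0$ and residuals $\ve_0^p=\mathbf 0$, with deterministic step sizes $\alpha_t>0$. In iteration $t=0,\dots,T-1$, worker $p$ computes a stochastic gradient $\vg_t^p$ at $\vv_t$, and
\begin{equation}\label{eq:algo}
\begin{aligned}
\vu_t^p&=\sqcup_{l=1}^L\TopK\big((\ve_t^p+\alpha_t\vg_t^p)^{(l)},k^{(l)}\big),\\
\ve_{t+1}^p&=\ve_t^p+\alpha_t\vg_t^p-\vu_t^p,\qquad
\vv_{t+1}=\vv_t-\frac1P\sum_{p=1}^P\vu_t^p .
\end{aligned}
\end{equation}
We call $\ve_t^p+\alpha_t\vg_t^p$ the accumulator. We write $\vg_t,\vu_t,\ve_t$ for the averages over the workers.

\subsection{Convergence Analysis}
\subsubsection{Notations and Assumptions}
The Euclidean norm is $\|\cdot\|$, and $\E_t$ is the expectation given the first $t$ iterations. Sums over $t$ run from $0$ to $T-1$ unless stated otherwise. We bound the same quantity as \cite{lags},
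\[
\G_T=\frac1W\sum_t\alpha_t\E\|\nabla f(\vv_t)\|^2,\qquad W=\sum_t\alpha_t .
\]

\begin{assumption}\label{as:basic}
The gradient of $f$ is $C$-Lipschitz in the Euclidean norm, and $f(\vv_0)-\inf f\le\Delta$. The stochastic gradients satisfy $\E_t\vg_t^p=\nabla f_p(\vv_t)$ and $\E\|\vg_t^p\|^2<\infty$.
\end{assumption}

This assumption is in force throughout the section. We use three further norms:
\begin{gather*}
\|\vx\|_\star^2=\sum_l\frac{\|\vx^{(l)}\|_1^2}{k^{(l)}},\qquad
\|\vx\|_{\star,T}^2=\min_{\va+\vb=\vx}\big(\|\va\|_\star^2+T\|\vb\|^2\big),\\
N(\ve)^2=\sum_lk^{(l)}\|\ve^{(l)}\|_\infty^2+\frac{\|\ve\|^2}{T}.
\end{gather*}
The first measures the load that a vector puts on the budgets. The second allows a small dense tail to be charged in $\ell_2$ instead. By the H\"older and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:norms}
|\langle\ve,\vx\rangle|\le N(\ve)\|\vx\|_{\star,T},\qquad
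\|\vx\|_{\star,T}\le\|\vx\|_\star\le\sqrt{c_{max}}\,\|\vx\|,\qquad
\|\vu_t^p\|_\star\le\|\vu_t^p\| .
\end{equation}
The last inequality holds because $\vu_t^p$ has at most $k^{(l)}$ nonzero entries in layer $l$. Finally, define
\[
S_t^2=\frac1P\sum_{p=1}^P\E\Big[\|\vg_t^p\|^2+4\|\nabla f_p(\vv_t)\|_{\star,T}^2\Big].
\]
The noise enters $S_t$ only through its Euclidean norm.

\subsubsection{Main Results}
We first bound the messages and the residuals.

\begin{lemma}\label{lem:residual}
Let $w_0\ge\dots\ge w_{T-1}>0$ and $Q_w=\sum_tw_t\alpha_t^2S_t^2$. Then
\[
\frac1P\sum_p\sum_tw_t\E\|\vu_t^p\|^2\le2Q_w,\qquad
\sum_tw_t\E N(\ve_t)^2\le4Q_w .
\]
\end{lemma}
\begin{proof}
Fix a worker $p$ and put $U_p=\sum_tw_t\E\|\vu_t^p\|^2$, $X_p=\sum_tw_t\E N(\ve_t^p)^2$ and
\[
A_p=\sum_tw_t\E\Big[2\alpha_tN(\ve_t^p)\|\nabla f_p(\vv_t)\|_{\star,T}+\alpha_t^2\|\vg_t^p\|^2\Big].
\]
All three are finite. The vectors $\ve_{t+1}^p$ and $\vu_t^p$ have disjoint supports and add up to the accumulator, so
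\[
\E\|\ve_{t+1}^p\|^2-\E\|\ve_t^p\|^2+\E\|\vu_t^p\|^2
=2\alpha_t\E\langle\ve_t^p,\nabla f_p(\vv_t)\rangle+\alpha_t^2\E\|\vg_t^p\|^2 .
\]
Multiply by $w_t$ and sum over $t<n$, where $1\le n\le T$. Since the weights do not increase, (\ref{eq:norms}) gives
\[
w_{n-1}\E\|\ve_n^p\|^2+\sum_{t<n}w_t\E\|\vu_t^p\|^2\le A_p .
\]
Thus $U_p\le A_p$, and $w_t\E\|\ve_t^p\|^2\le A_p$ for all $t<T$. The Top-$k$ rule implies
\[
\sum_lk^{(l)}\|\ve_{t+1}^{p,(l)}\|_\infty^2\le\|\vu_t^p\|^2 .
\]
Therefore $X_p\le U_p+A_p\le2A_p$. Let $U,X,A$ be the averages over $p$. The inequality $2xy\le x^2/4+4y^2$ yields $A\le X/4+Q_w\le A/2+Q_w$. Hence $U\le A\le2Q_w$ and $X\le4Q_w$. Convexity of $N^2$ gives the claim for the average residual.
\end{proof}

The usual auxiliary sequence is $\vv_t-\ve_t$. Its distance from $\vv_t$ is the Euclidean norm of the residual, which is where the dimension enters earlier proofs. We subtract only the recent part of the residual. Let $\beta_t=C\alpha_t$, and define
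\[
\vm_0=\mathbf 0,\qquad \vm_{t+1}=(1-\beta_t)\vm_t+\beta_t\ve_t,\qquad
\vy_t=\ve_t-\vm_t,\qquad \vx_t=\vv_t-\vy_t .
\]
These sequences occur only in the analysis. By (\ref{eq:algo}),
\begin{equation}\label{eq:aux}
\vy_{t+1}=(1-\beta_t)\vy_t+\alpha_t\vg_t-\vu_t,\qquad
\vx_{t+1}=\vx_t-\alpha_t(\vg_t-C\vy_t).
\end{equation}
We require
\begin{equation}\label{eq:steps}
\alpha_t\le\frac1C,\qquad\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\le\frac C2 .
\end{equation}
This condition does not involve the compression ratios. It allows every constant step size up to $1/C$, and $\alpha_t=\theta/\sqrt{t+t_0}$ for any $\theta>0$ and large enough $t_0$.

\begin{lemma}\label{lem:recent}
Let (\ref{eq:steps}) hold and let $Q=\sum_t\alpha_t^2S_t^2$. Then $\sum_t\beta_t\E\|\vy_t\|^2\le25Q$.
\end{lemma}
\begin{proof}
Set $\beta_{-1}=\beta_0$. By convexity of $N^2$ and (\ref{eq:steps}),
\[
\frac{N(\vm_{t+1})^2}{\beta_t}\le\Big(\frac1{\beta_t}-1\Big)N(\vm_t)^2+N(\ve_t)^2
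\le\frac{N(\vm_t)^2}{\beta_{t-1}}-\frac12N(\vm_t)^2+N(\ve_t)^2 .
\]
Summing gives $\sum_tN(\vm_t)^2\le2\sum_tN(\ve_t)^2$.

For a random scalar sequence write $[z_t]=(\sum_t\E z_t^2)^{1/2}$, which is a norm. Let $r_t^2=\frac1P\sum_p\|\vu_t^p\|^2$. By (\ref{eq:norms}), both $\|\vu_t\|$ and $\|\vu_t\|_{\star,T}$ are at most $r_t$. Lemma \ref{lem:residual} with $w_t=1$, together with Jensen's inequality, gives
\begin{gather*}
[N(\vy_t)]\le(2+2\sqrt2)\sqrt Q,\qquad[r_t]\le\sqrt{2Q},\\
\big[\alpha_t\|\vg_t\|\big]\le\sqrt Q,\qquad\big[\alpha_t\|\nabla f(\vv_t)\|_{\star,T}\big]\le\tfrac12\sqrt Q .
\end{gather*}
Now square the first recursion in (\ref{eq:aux}). The vector $\vy_t$ is determined before $\vg_t$ is sampled, so $\E\langle\vy_t,\vg_t\rangle=\E\langle\vy_t,\nabla f(\vv_t)\rangle$. Using (\ref{eq:norms}) and $0<\beta_t\le1$, we obtain
\[
\E\|\vy_{t+1}\|^2\le(1-\beta_t)\E\|\vy_t\|^2
+2\E\Big[N(\vy_t)\big(\alpha_t\|\nabla f(\vv_t)\|_{\star,T}+r_t\big)\Big]
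+\E\big(\alpha_t\|\vg_t\|+r_t\big)^2 .
\]
Sum over $t$, use $\vy_0=\mathbf 0$, and apply Cauchy--Schwarz:
\[
\sum_t\beta_t\E\|\vy_t\|^2\le\Big(2(2+2\sqrt2)(\tfrac12+\sqrt2)+(1+\sqrt2)^2\Big)Q=(13+8\sqrt2)Q\le25Q.\qedhere
\]
\end{proof}

So the recent part of the residual is small in the Euclidean norm, in any dimension. This is enough for descent.

\begin{theorem}\label{th:main}
Under Assumption \ref{as:basic}, LAGS-SGD with step sizes satisfying (\ref{eq:steps}) obeys
\[
\G_T\le\frac{2\Delta+202\,C\sum_t\alpha_t^2S_t^2}{\sum_t\alpha_t}.
\]
\end{theorem}
\begin{proof}
Write $\nabla_t=\nabla f(\vv_t)$. Since $\|\nabla f(\vx_t)-\nabla_t\|\le C\|\vy_t\|$,
\begin{align*}
-\langle\nabla f(\vx_t),\nabla_t-C\vy_t\rangle
&\le-\|\nabla_t\|^2+2C\|\nabla_t\|\|\vy_t\|+C^2\|\vy_t\|^2\\
&\le-\tfrac12\|\nabla_t\|^2+3C^2\|\vy_t\|^2 .
\end{align*}
By smoothness, (\ref{eq:aux}) and $C\alpha_t\le1$,
\begin{align*}
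\E_tf(\vx_{t+1})-f(\vx_t)
&\le-\alpha_t\langle\nabla f(\vx_t),\nabla_t-C\vy_t\rangle+C\alpha_t^2\E_t\|\vg_t\|^2+C^3\alpha_t^2\|\vy_t\|^2\\
&\le-\frac{\alpha_t}2\|\nabla_t\|^2+4C\beta_t\|\vy_t\|^2+C\alpha_t^2\E_t\|\vg_t\|^2 .
\end{align*}
Take expectations and sum. As $\vx_0=\vv_0$, Lemma \ref{lem:recent} gives $\frac12W\G_T\le\Delta+100CQ+CQ$.
\end{proof}

Theorem \ref{th:main} has the form of the standard inequality for dense SGD. It involves gradients only at the points the algorithm visits, so the next corollary needs bounds only there.

\begin{corollary}\label{cor:q}
Let $1\le q<2$. Suppose that for all $t<T$ and all $l$,
\[
\frac1P\sum_p\E\|\vg_t^p\|^2\le M^2,\qquad
\frac1P\sum_p\E\|\nabla f_p(\vv_t)^{(l)}\|_q^2\le B_l^2 .
\]
Define
\begin{equation}\label{eq:lambda}
\Lambda_T=\sum_{l=1}^L\frac{B_l^2}{(k^{(l)}T)^{2/q-1}},\qquad S^2=M^2+8T\Lambda_T .
\end{equation}
Then the constant step size $\alpha=\min\{1/C,\sqrt{\Delta/(101CS^2T)}\}$ gives
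\[
\G_T\le\frac{2C\Delta}T+41\sqrt{C\Delta\Big(\frac{M^2}T+8\Lambda_T\Big)} .
\]
\end{corollary}
\begin{proof}
We use Stechkin's classical splitting. Given $\vx$, let $\va^{(l)}$ keep the $n=k^{(l)}T$ largest entries of $\vx^{(l)}$, or all of them if there are fewer, and let $\vb=\vx-\va$. Then $\|\va^{(l)}\|_1\le n^{1-1/q}\|\vx^{(l)}\|_q$. Also $\|\vb^{(l)}\|_\infty\le n^{-1/q}\|\vx^{(l)}\|_q$, so
\[
\|\vb^{(l)}\|^2\le\|\vb^{(l)}\|_\infty^{2-q}\|\vx^{(l)}\|_q^q\le n^{1-2/q}\|\vx^{(l)}\|_q^2 .
\]
It follows that $\|\vx\|_{\star,T}^2\le2T\sum_l(k^{(l)}T)^{1-2/q}\|\vx^{(l)}\|_q^2$, and hence $S_t\le S$. Theorem \ref{th:main} gives $\G_T\le2\Delta/(\alpha T)+202C\alpha S^2$. Substitute $\alpha$ and use $4\sqrt{101}<41$.
\end{proof}

For $q=1$ the leading term is $O\big(\sqrt{C\Delta(M^2+\sum_lB_l^2/k^{(l)})/T}\big)$. This is the $O(1/\sqrt T)$ rate of \cite{lags} with no term in $c_{max}$, even if each layer sends a single entry. Our $M$ bounds the local gradients, whereas \cite{lags} bounds their average. Theorem \ref{th:low} shows that some local quantity must appear once the aggregation assumption is dropped.

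\subsubsection{Linear Speedup}
Theorem \ref{th:main} does not assume independent workers and does not improve with $P$. To recover that gain, we add the usual noise and heterogeneity conditions.

\begin{assumption}\label{as:noise}
Given the past, $\vg_t^1,\dots,\vg_t^P$ are independent and $\frac1P\sum_p\E_t\|\vg_t^p-\nabla f_p(\vv_t)\|^2\le\sigma^2$. For all $\vx$,
\[
\frac1P\sum_p\Big(\|\nabla f_p(\vx)-\nabla f(\vx)\|^2+\|\nabla f_p(\vx)-\nabla f(\vx)\|_\star^2\Big)\le Z^2 .
\]
\end{assumption}

With a shared data distribution, $Z=0$. The condition $\frac1P\sum_p\|\nabla f_p-\nabla f\|^2\le\zeta^2$ behind (\ref{eq:known}) allows $Z^2=2c_{max}\zeta^2$.

Fix an accuracy $\eps>0$. We call $\kappa\ge1$ an \emph{effective compression ratio} of $f$ if
\begin{equation}\label{eq:kappa}
\|\nabla f(\vx)\|_\star^2\le\kappa\max\{\|\nabla f(\vx)\|^2,\eps^2\}\qquad\text{for all }\vx .
\end{equation}
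By (\ref{eq:norms}), $\kappa=c_{max}$ always qualifies, so this does not restrict $f$. If $\|\nabla f^{(l)}\|_1^2\le s^{(l)}\|\nabla f^{(l)}\|^2$ everywhere, one may take $\kappa=\max\{1,\max_ls^{(l)}/k^{(l)}\}$. If $\|\nabla f^{(l)}\|_1\le B_l$ everywhere, one may take $\kappa=\max\{1,\sum_lB_l^2/(k^{(l)}\eps^2)\}$. The latter covers, for example, a linear model with a smooth Lipschitz loss and $\ell_1$-normalized features, however many features there are.

The next lemma is an interpolation inequality of Landau--Kolmogorov type. A shift that is small in $N$ changes the values of $f$ little, and by smoothness it then changes the gradient little.

\begin{lemma}\label{lem:shift}
If (\ref{eq:kappa}) holds, then for all $\vx,\ve\in\R^d$,
\[
\|\nabla f(\vx+\ve)-\nabla f(\vx)\|^2\le\tfrac18\big(\|\nabla f(\vx)\|^2+\eps^2\big)+164\,C^2\kappa N(\ve)^2 .
\]
\end{lemma}
\begin{proof}
Let $\gamma=\max\{\|\nabla f(\vx)\|,\eps\}$ and $\lambda=C\sqrt\kappa N(\ve)$. Let
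\[
\omega=\max_{0\le\theta\le1}\|\nabla f(\vx+\theta\ve)-\nabla f(\vx)\|
\]
be attained at $\theta_*$. The function $\varphi(\vy)=f(\vy+\theta_*\ve)-f(\vy)$ is $2C$-smooth, and $\|\nabla\varphi(\vx)\|=\omega$. With $\vz=\nabla\varphi(\vx)/(2C)$,
\[
\varphi(\vx+\vz)-\varphi(\vx-\vz)\ge2\langle\nabla\varphi(\vx),\vz\rangle-2C\|\vz\|^2=\frac{\omega^2}{2C}.
\]
For $0\le\theta\le1$ we have $\|\nabla f(\vx\pm\vz+\theta\ve)\|\le\gamma+\omega+C\|\vz\|=\gamma+\frac32\omega$. Integrating along $\ve$ and using (\ref{eq:norms}) and (\ref{eq:kappa}),
\[
|\varphi(\vx\pm\vz)|\le N(\ve)\sqrt\kappa\,\big(\gamma+\tfrac32\omega\big).
\]
The last two displays give $\omega^2\le4\lambda\gamma+6\lambda\omega\le4\lambda\gamma+\omega^2/2+18\lambda^2$. Hence $\omega^2\le8\lambda\gamma+36\lambda^2\le\gamma^2/8+164\lambda^2$.
\end{proof}

\begin{theorem}\label{th:speedup}
Let Assumptions \ref{as:basic} and \ref{as:noise} and (\ref{eq:kappa}) hold, and put $H^2=\sigma^2+8Z^2$. For non-increasing step sizes with $\alpha_0\le1/(300C\kappa)$,
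\[
\G_T\le\frac{\eps^2}4+\frac1W\Big(3\Delta+\frac{2C\sigma^2}P\sum_t\alpha_t^2+820\,C^2\kappa H^2\sum_t\alpha_t^3\Big).
\]
\end{theorem}
\begin{proof}
Here we use the usual sequence $\tilde\vx_t=\vv_t-\ve_t$, which satisfies $\tilde\vx_{t+1}=\tilde\vx_t-\alpha_t\vg_t$. Write $\nabla_t=\nabla f(\vv_t)$. Smoothness and the inequality $-2\langle\va,\vb\rangle\le\|\va-\vb\|^2-\|\vb\|^2$ give
\[
\alpha_t\|\nabla_t\|^2\le2\big(f(\tilde\vx_t)-\E_tf(\tilde\vx_{t+1})\big)+\alpha_t\|\nabla f(\tilde\vx_t)-\nabla_t\|^2+C\alpha_t^2\Big(\|\nabla_t\|^2+\frac{\sigma^2}P\Big).
\]
Apply Lemma \ref{lem:shift} at $\vv_t$ with the shift $-\ve_t$. Then sum, and apply Lemma \ref{lem:residual} with $w_t=\alpha_t$:
\[
W\G_T\le2\Delta+\Big(\frac18+\frac1{300}\Big)W(\G_T+\eps^2)+\frac{C\sigma^2}P\sum_t\alpha_t^2+656\,C^2\kappa\sum_t\alpha_t^3S_t^2 .
\]
By Assumption \ref{as:noise} and (\ref{eq:kappa}),
\[
S_t^2\le\sigma^2+8Z^2+\E\big[\|\nabla_t\|^2+8\|\nabla_t\|_\star^2\big]\le H^2+9\kappa\big(\E\|\nabla_t\|^2+\eps^2\big).
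\]
Since $C\kappa\alpha_t\le\frac1{300}$ and $\frac18+\frac1{300}+\frac{656\cdot9}{300^2}<\frac15$, we obtain
\[
W\G_T\le\frac15W(\G_T+\eps^2)+2\Delta+\frac{C\sigma^2}P\sum_t\alpha_t^2+656\,C^2\kappa H^2\sum_t\alpha_t^3 .
\]
Rearranging proves the theorem.
\end{proof}

\begin{corollary}\label{cor:speedup}
Under the assumptions of Theorem \ref{th:speedup}, take the constant step size
\[
\alpha=\min\Big\{\frac1{300C\kappa},\ \frac{P\eps^2}{8C\sigma^2},\ \frac\eps{58C\sqrt\kappa H}\Big\}.
\]
Then $\G_T\le\eps^2$ whenever $T\ge12\Delta/(\alpha\eps^2)$. This is the complexity (\ref{eq:new}).
\end{corollary}
\begin{proof}
With these choices, each of the four terms in Theorem \ref{th:speedup} is at most $\eps^2/4$.
\end{proof}

The worst-case values $\kappa=c_{max}$ and $Z^2=2c_{max}\zeta^2$ turn (\ref{eq:new}) into (\ref{eq:known}), so the new bound is never worse in order. If $Z=0$, the AM--GM inequality bounds (\ref{eq:new}) by
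\[
O\Big(\frac{C\Delta\sigma^2}{P\eps^4}+\frac{P\kappa\,C\Delta}{\eps^2}\Big).
\]
The first term is the cost of dense S-SGD. The second has $P\kappa$ where the lower bound for generic contractions \cite{huang} has $c_{max}$.

\section{TIGHTNESS OF THE BOUNDS}\label{sec:lower}
Both lower bounds start by running LAGS-SGD with a constant expected gradient. We then build a smooth function with a small gap that has this gradient at the visited points. We take $\vv_0=\mathbf 0$. The hard problem may depend on the step sizes.

\subsection{The Dimension-Free Rate}

\begin{theorem}\label{th:lowq}
Fix $1\le q<2$, the budgets $k^{(l)}$, and $C,\Delta,B_1,\dots,B_L>0$. There is a $T_0$, depending only on these, with the following property. Let $T\ge T_0$, let $c^{(l)}\ge T$ for all $l$, and let the step sizes be non-increasing. Then there is a noiseless problem with $f_p=f$ that satisfies Assumption \ref{as:basic} and, for all $t<T$ and all $l$,
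\[
\|\nabla f(\vv_t)^{(l)}\|_q\le B_l,\qquad\|\nabla f(\vv_t)\|^2=\frac{2-q}8\sqrt{C\Delta\Lambda_T}.
\]
\end{theorem}
\begin{proof}
\emph{The gradient.} Put
\[
\eta_l=\frac{2-q}4B_l(k^{(l)}T)^{1/2-1/q},\qquad\eta^2=\sum_l\eta_l^2,\qquad
\gamma=\frac\eta2\sqrt{C\Delta}=\frac{2-q}8\sqrt{C\Delta\Lambda_T}.
\]
Let $b_i^{(l)}=\eta_l/\sqrt i$ for $i\le k^{(l)}T$, and let the other entries of $\vb$ be zero. From $\sum_{i\le n}i^{-q/2}\le\frac2{2-q}n^{1-q/2}$ we get $\|\vb^{(l)}\|_q\le B_l/2$. Moreover $\|\vb\|^2=O(\eta^2\log T)$, and $\eta$ decays as a power of $T$. So for large $T$,
\[
\|\vb\|^2\le\gamma\le\min\{C\Delta,B_1^2/4\}.
\]
Increase the first entry of $\vb$ until the squared norm equals $\gamma$, and call the result $\va$. The increase is at most $\sqrt\gamma\le B_1/2$, so $\|\va^{(l)}\|_q\le B_l$ for all $l$.

\emph{The run.} Run (\ref{eq:algo}) with $\vg_t^p=\va$, and write $W_t=\sum_{s<t}\alpha_s$. The workers behave identically, and $\vu_t$ and $\ve_t$ are entrywise nonnegative. Before iteration $t$, at least $k^{(l)}$ of the first $k^{(l)}(t+1)$ coordinates of layer $l$ have never been sent. Their accumulators are at least $W_{t+1}\eta_l/\sqrt{k^{(l)}(t+1)}$. As $W_{t+1}\ge(t+1)\alpha_t$,
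\[
\|\vu_t\|^2\ge\frac{\eta^2W_{t+1}^2}{t+1}\ge\eta^2\alpha_tW_{t+1}\ge\frac{\eta^2}2\big(W_{t+1}^2-W_t^2\big).
\]
Define $F_t=\langle\va,\vv_t\rangle+\frac C4\sum_{s<t}\|\vu_s\|^2$. Then $F_0=0$, and $\vv_t=\ve_t-W_t\va$ gives
\[
F_t\ge-\gamma W_t+\frac{C\eta^2}8W_t^2\ge-\frac{2\gamma^2}{C\eta^2}=-\frac\Delta2 .
\]
The messages have nonnegative inner products with each other, so for all $s,t<T$,
\begin{equation}\label{eq:interp}
|F_s-F_t-\langle\va,\vv_s-\vv_t\rangle|\le\frac C4\|\vv_s-\vv_t\|^2 .
\end{equation}

\emph{The function.} What remains is a special case of the bounded interpolation in \cite{drori}, and we give the argument in full. For $t<T$ let
\[
h_t(\vx)=F_t+\langle\va,\vx-\vv_t\rangle+\frac C2\|\vx-\vv_t\|^2+\frac C2\|\vx\|^2 .
\]
Let $\psi=(\max_th_t^*)^*$ be the convex envelope of $\min_th_t$, where $*$ is the Fenchel conjugate. Each $h_t^*$ is $\frac1{2C}$-strongly convex, and so is their maximum. Thus $\psi$ is convex and $2C$-smooth, and $f=\psi-\frac C2\|\cdot\|^2$ is $C$-smooth.

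Every $h_t$ lies above the convex function $\frac C2\|\vx\|^2-\frac\Delta2-\frac\gamma{2C}$, so $f\ge-\Delta$. The tangent plane of $h_t$ at $\vv_t$ is $\ell_t(\vx)=h_t(\vx)-C\|\vx-\vv_t\|^2$. By (\ref{eq:interp}), for every $s$,
\[
h_s(\vx)-\ell_t(\vx)=F_s-F_t-\langle\va,\vv_s-\vv_t\rangle+\frac C2\|\vx-\vv_s\|^2+\frac C2\|\vx-\vv_t\|^2\ge0 .
\]
Hence $\ell_t\le\psi\le h_t$, which forces $f(\vv_t)=F_t$ and $\nabla f(\vv_t)=\va$. In particular $f(\vv_0)-\inf f\le\Delta$. By induction, LAGS-SGD on $f$ reproduces the run above.
\end{proof}

For this problem one can take $M^2=\gamma$, so the term $\sqrt{C\Delta\Lambda_T}$ dominates Corollary \ref{cor:q} for large $T$. That term is therefore exact up to a factor depending only on $q$, even if one reports the best iterate.

\subsection{The Rate with Linear Speedup}

\begin{theorem}\label{th:low}
Let $\kappa$ be an integer with $1\le\kappa\le c_{max}/2$, let $C\Delta\ge24\eps^2$, and let $P$ be even or $Z=0$. Suppose that non-increasing step sizes $\alpha_0,\dots,\alpha_{T-1}$ give $\G_T\le\eps^2$ on every problem satisfying Assumptions \ref{as:basic} and \ref{as:noise} and (\ref{eq:kappa}). Then
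\[
T\ge\frac{C\Delta}{128}\max\Big\{\frac{\sigma^2}{P\eps^4},\ \frac{\sqrt\kappa\,\sigma}{\eps^3},\ \frac{\sqrt\kappa\,Z}{\eps^3},\ \frac\kappa{\eps^2}\Big\}.
\]
\end{theorem}
\begin{proof}
All gradients will be supported in one layer with ratio $c_{max}$. Let $k$ be its budget, and cut its first $2\kappa k$ coordinates into consecutive blocks of size $k$. The first $\kappa$ are \emph{signal} blocks, with union $I$. The others are \emph{decoy} blocks, with union $D$. Put $a=2\eps/\sqrt{\kappa k}$. Let $T'$ be the number of $t$ with $\alpha_t\ge W/(2T)$. These are the first $T'$ steps, and their sum is at least $W/2$.

\emph{Step 1: signal blocks must be sent often.} Consider a reference run with $\vg_t^p=a\one_I+\vz_t^p$. Here $\vz_t^p$ is a noise or heterogeneity term allowed by Assumption \ref{as:noise}, supported on $D$ and constant on blocks. By the tie rule, a worker sends exactly one block per iteration. In each run used below, this block is nonrandom and the same for all workers.

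Let $n$ be the number of times a signal block is sent before iteration $T'$, averaged over the $\kappa$ signal blocks. For $i\in I$ let $V_i=\{v_{t,i}:t<T'\}$, and define
\[
f(\vx)=\sum_{i\in I}\int_{-\infty}^{x_i}\big(a-C\dist(y,V_i)\big)_+\,dy .
\]
This function is $C$-smooth. Its gradient has at most $\kappa k$ nonzero entries, so (\ref{eq:kappa}) holds. Each point of $V_i$ contributes at most $a^2/C$ to the integral, and $\sum_i|V_i|\le\kappa k(1+n)$. Thus $0\le f\le4\eps^2(1+n)/C$.

We have $\nabla f(\vv_t)=a\one_I$ for $t<T'$. Hence the run with gradients $\nabla f+\vz_t^p$ agrees with the reference run for $t<T'$, and it has $\G_T\ge2\eps^2$. By the hypothesis, the gap of $f$ must exceed $\Delta$. Therefore
\begin{equation}\label{eq:count}
1+n>\frac{C\Delta}{4\eps^2}.
\end{equation}
Taking $\vz_t^p=\mathbf 0$ and using $n\le T/\kappa$ gives $T\ge\kappa C\Delta/(8\eps^2)$.

\emph{Step 2: the effect of a high threshold.} Suppose that for some $b>0$ the reference run has the following property:
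\begin{equation}\label{eq:threshold}
\text{a signal block sent at a time $t\ge\kappa$ has entries at least $b\alpha_t$.}
\end{equation}
Put $R=b/a$. Let $t_1<\dots<t_j$ be the times in $[\kappa,T')$ at which a given signal block is sent, and assume $j\ge1$. Then $R\alpha_{t_1}\le W$ and $\alpha_{t_j}\ge W/(2T)$, so $\alpha_{t_1}/\alpha_{t_j}\le2T/R$. The entries sent at $t_{i+1}$ are at most $a(t_{i+1}-t_i)\alpha_{t_i}$, so
\[
\frac{t_{i+1}-t_i}R\ge\frac{\alpha_{t_{i+1}}}{\alpha_{t_i}}\ge1+\ln\frac{\alpha_{t_{i+1}}}{\alpha_{t_i}} .
\]
Summing gives $j\le1+T/R+\ln(2T/R)\le1+2T/R$. The first $\kappa$ iterations add at most $1$ to $n$, so $n\le2+2T/R$. With (\ref{eq:count}) and $C\Delta\ge24\eps^2$, we obtain
\begin{equation}\label{eq:R}
T\ge\frac{RC\Delta}{16\eps^2}.
\end{equation}

\emph{Step 3: heterogeneity.} Let $Z>0$ and $b=Z/\sqrt{2k}$. Take $\vz^p=\pm(b/\kappa)\one_D$, with each sign at half of the workers, so that $f_p(\vx)=f(\vx)+\langle\vz^p,\vx\rangle$. Then $\|\vz^p\|^2=Z^2/(2\kappa)$ and $\|\vz^p\|_\star^2=Z^2/2$, as Assumption \ref{as:noise} allows. The accumulators have the same magnitudes at all workers. At any time $t\ge\kappa$, some decoy block was not sent in the preceding $\kappa-1$ iterations, and its entries have magnitude at least $b\alpha_t$. So (\ref{eq:threshold}) holds, and (\ref{eq:R}) applies with $R=\sqrt\kappa Z/(2\sqrt2\,\eps)$.

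\emph{Step 4: noise.} Let $\sigma>0$ and $b=\sigma/(4\sqrt k)$, and let $D_1$ be one decoy block. Take $\vz_t^p=\xi_t^p\lambda\one_{D_1}$, with independent uniform signs $\xi_t^p$ and a level $\lambda\in\{0,2b,4b\}$. The variance is at most $\sigma^2$.

Divide the run into epochs, each ending with an iteration that sends a signal block; the last epoch may be unfinished. We choose one level per epoch and maintain an invariant: at the start of an epoch, the signal residuals and the magnitude $\rho$ of the residual entries on $D_1$ are nonrandom and common to all workers. Let $s$ be the first iteration of the epoch, and let $h$ be the largest signal entry of the accumulator at $s$.
\begin{itemize}
\item If $h\ge b\alpha_s$, choose $\lambda=0$. All magnitudes remain nonrandom. The signal block that ends the epoch, at a time $t\ge s$, has entries at least $h\ge b\alpha_t$.
\item If $h<b\alpha_s$, choose $\lambda\in\{2b,4b\}$ with $|\lambda\alpha_s-\rho|\ge b\alpha_s$. Whatever its sign, every worker sends $D_1$ at time $s$. At each later time $t$ of the epoch, the accumulator on $D_1$ has magnitude exactly $\lambda\alpha_t$. So the epoch ends at a nonrandom time $t$, with signal entries at least $\lambda\alpha_t\ge b\alpha_t$.
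\end{itemize}
In both cases the invariant is preserved and (\ref{eq:threshold}) holds. The $I$-coordinates of $\vv_t$ are constant within an epoch, and their sum strictly decreases between epochs. The level can therefore be written as a function of these coordinates, extended by zero elsewhere. Thus the noise distribution depends only on the query point. Now (\ref{eq:R}) applies with $R=\sqrt\kappa\sigma/(8\eps)$.

\emph{Step 5: the statistical term.} If the function and the noise involve a single coordinate $x$, then (\ref{eq:kappa}) holds and LAGS-SGD is plain SGD. First take no noise and $f'(x)=(2\eps-C\dist(x,[-2\eps W,0]))_+$. Then $\G_T=4\eps^2$, and the gap is $4\eps^2W+2\eps^2/C$. The gap must exceed $\Delta$, so $W\ge\Delta/(8\eps^2)$.

Next let $\sigma>0$, and take $f(x)=\frac C2(x-\sqrt{2\Delta/C})^2$ with independent noise $\pm\sigma$. The numbers $Y_t=\E f'(v_t)^2$ satisfy
\[
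Y_0=2C\Delta\ge2\eps^2,\qquad Y_{t+1}=(1-C\alpha_t)^2Y_t+C^2\alpha_t^2\sigma^2/P .
\]
Let $\bar\alpha=4P\eps^2/(C\sigma^2)$. If $\alpha_t\ge\bar\alpha$ and $Y_t\ge2\eps^2$, then $Y_{t+1}\ge2\eps^2\big((1-C\alpha_t)^2+2C\alpha_t\big)\ge2\eps^2$. The steps with $\alpha_t\ge\bar\alpha$ come first, so all of them have $Y_t\ge2\eps^2$. Since $\G_T\le\eps^2$, they sum to at most $W/2$. Hence $T\bar\alpha\ge W/2$, which gives $T\ge C\Delta\sigma^2/(64P\eps^4)$.
\end{proof}

So (\ref{eq:new}) is the exact complexity of LAGS-SGD in this range of parameters. The proof has two further consequences.

First, the function in Step 1 has $\|\nabla f\|\le2\eps$ everywhere, and with $\kappa=\lfloor c_{max}/2\rfloor$ it requires $\Omega(c_{max}C\Delta/\eps^2)$ iterations. Hence no dimension-free rate exists for $q=2$.

Second, with the same $\kappa$ and $Z=\sqrt{2\kappa}\,\zeta$, all the problems above have Euclidean heterogeneity at most $\zeta^2$. Hence (\ref{eq:known}) cannot be improved for LAGS-SGD in terms of $c_{max}$, $\sigma$ and $\zeta$ alone. A finer quantity such as $\kappa$ is necessary.

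\section{SELECTION OF THE LAYER-WISE BUDGETS}\label{sec:budget}
Bounds in terms of $c_{max}$ suggest budgets proportional to the layer sizes. For wide layers, Corollary \ref{cor:q} and Theorem \ref{th:lowq} show that the worst-case cost is governed by $\Lambda_T$ in (\ref{eq:lambda}) instead. Fix bounds $B_l>0$ and put $B^q=\sum_lB_l^q$. If $\sum_lk^{(l)}=K$, H\"older's inequality gives $\Lambda_T\ge B^2(KT)^{1-2/q}$. The choice
\[
k^{(l)}=\big\lceil KB_l^q/B^q\big\rceil
\]
sends at most $K+L$ entries and gives $\Lambda_T\le B^2(KT)^{1-2/q}$. A layer smaller than its budget is sent in full, and padding it with zeros shows that the bound still applies.

The value $B^2(KT)^{1-2/q}$ is also what (\ref{eq:lambda}) gives for a single Top-$K$ selection over the whole model with bound $B$. Thus the layer-wise selection needed for pipelining attains the same guarantee at a cost of at most one extra entry per layer.

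\section{CONCLUSION}\label{sec:conclusion}
We showed that the convergence of LAGS-SGD is governed by how concentrated the expected gradients are, relative to the budgets. With gradients bounded in $\ell_q$, the exact dimension-free rate is $T^{1/2-1/q}$ for $1\le q<2$, and none exists for $q=2$. With independent workers, the exact complexity is (\ref{eq:new}). When the gradients are spread evenly over all coordinates, our bound coincides with the known one, and we proved that no gain is possible there. The lower bounds concern LAGS-SGD with non-increasing step sizes, and not all compressed methods. We have not optimized the constants or measured the gradient norms on real networks.

\end{document}
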